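# On generalized Nash equilibrium problems with adapted strategies: existence under scenario-wise compactness and finite-dimensional carry-over

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ulbrich and Wachter proved that a smooth non-convex game on a closed, bounded and convex shared set in a Hilbert space has a variational equilibrium if, apart from a quadratic control cost, the objectives factor through a compact operator. We extend this theorem to games in which the operator is compact only in each scenario. The players take bounded Hilbert space valued decisions at finitely or countably many stages and observe a common exogenous process with an arbitrary law. They share almost sure convex constraints, which may link the stages. Under integrable bounds on the costs and their derivatives, a variational equilibrium exists if each decision enters the later constraints, and the later costs of the player who takes it, through finitely many linear functionals. No monotonicity, convexity of the costs or constraint qualification is needed. We also extend the companion result for regularized Nikaido–Isoda functions and determine exactly when the dimension condition can be relaxed in this class of games.

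**KEYWORDS** generalized Nash equilibrium problems; existence of equilibria; Nikaido–Isoda function; multistage stochastic variational inequalities; Fatou's lemma in several dimensions

**AMS CLASSIFICATION** 91A10; 91A15; 49J40; 90C15; 28B20

## 1. Introduction

This paper concerns the existence of equilibria for non-convex generalized Nash equilibrium problems (GNEPs) with a shared convex constraint, a model that goes back to Rosen [22]. Ulbrich and Wachter [25] treat objectives of the form $\tilde\theta_i(\iota u)+\frac\gamma2\|u^i\|^2$ on Hilbert spaces, where $\iota$ is compact. They obtain a variational equilibrium for smooth costs [25, Theorem 3.6]. For continuous costs, they obtain a zero of the regularized Nikaido–Isoda merit function if the regularization restores convexity [25, Theorem 3.2].

More general existence theorems assume weak lower semicontinuity of the Nikaido–Isoda function [7] or pseudomonotonicity in the sense of Brezis [4, 14]. Weak semicontinuity also underlies the recent results on convex games in [3, 26]. Such hypotheses cannot simply be omitted: a linear variational inequality is solvable for all right-hand sides on all closed, bounded and convex sets only if its operator is pseudomonotone [6].

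All of these hypotheses can fail once the players react to random observations. Strategies then belong to Bochner spaces, where an operator that is compact in each scenario is in general not compact. The difficulty does not arise for deterministic controls [8] or for finitely many scenarios [21]. For multistage stochastic variational inequalities with general distributions, the existence results known to us rest on monotonicity or on regularity of the recourse problem, see, e.g., [5, 11].

We show that scenario-wise compactness suffices when only a finite-dimensional part of each decision is carried over to later stages. The precise statement is Theorem 3.1. It contains both existence theorems of [25] as the case of a single stage, and it covers games whose set of equilibria is not weakly closed. For convex stage costs it yields Nash equilibria.

An infinite-dimensional carry-over is also admissible if all later observations are conditionally discrete. Theorem 4.1 shows that the resulting condition is necessary and sufficient for all games to be solvable, provided that there are at least two players and each can act at every stage. Throughout, decisions are bounded, the data satisfy integrable bounds, and information is common and exogenous. Equilibria are open-loop: strategies respond to the observed process, but not to deviations of other players.

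The proof uses several known ideas. Proximal best responses are used as in [25]. We round conditional laws backwards in time, in the spirit of nested distributions [19], and we work with analogues of the nonanticipativity prices of [20]. The passage to the limit rests on Fatou's lemma in several dimensions [2, 23]. Related arguments appear for two-period markets [17]. For subgame perfect equilibria, convexity has been obtained from public randomization [9] or atomless transitions [10]. Our contribution is to encode approximate equilibria by nonnegative supermartingales that are affine in the test strategy. These survive a stage-by-stage limit for any mixture of discrete and continuous noise, and they require no bound on multipliers.

Section 2 describes the games and the assumptions. Section 3 proves existence, and Section 4 proves the converse. Section 5 contains two examples. The required form of Fatou's lemma is derived in Appendix A.

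## 2. Preliminaries

There are $N$ players, $i\in[N]:=\{1,\dots,N\}$, and stages $t\in\mathbb N_0$. Before stage $t\ge1$, all players observe a random element $\xi_t$ of a compact metric space $\Xi_t$. Only the Borel structure of $\Xi_t$ enters the assumptions, so arbitrary Polish spaces are covered. The history $\xi_{\le t}=(\xi_1,\dots,\xi_t)$ takes values in $\Omega_t=\Xi_1\times\dots\times\Xi_t$, which we equip with its law. The space $\Omega_0$ is a singleton. We write $\mathbb E_t$ for the conditional expectation given $\xi_{\le t}$, and $q_t(h,\cdot)$ for the conditional law of $\xi_{t+1}$ given $\xi_{\le t}=h$.

At stage $t$, player $i$ chooses an element of a separable Hilbert space $Y_{i,t}$. The strategy spaces are the Hilbert spaces

$$U_i=\bigoplus_{t\ge0}L^2(\Omega_t;Y_{i,t}),\qquad U=\prod_iU_i .$$

A finite horizon corresponds to $Y_{i,t}=\{0\}$ for large $t$. We fix closed subspaces $S_{i,t}\subset Y_{i,t}$, called *carry-over spaces*, and put $Y_t=\prod_iY_{i,t}$ and $S_t=\prod_iS_{i,t}$. Subscripts such as $\le t$ and $<t$ denote products over stages. Brackets, as in $[y]_t$ and $[y]_{<t}$, select the corresponding components. Let

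$$Z_t=S_{<t}\times Y_t\subset Y_{\le t},$$

and let $\Pi_t$ be the orthogonal projection onto $Z_t$. For $u\in U$ we abbreviate $\Pi_tu=\Pi_tu_{\le t}$.

We fix radii $R_t>0$ with $\sum_tR_t^2<\infty$. A discount factor can be absorbed into the norms of the spaces $Y_t$. Set

$$B_t=\{y\in Y_t:\|y^i\|\le R_t\ \ \forall\, i\},\qquad D_t=\Pi_tB_{\le t}\subset B_{\le t}.$$

These sets carry the weak topology, in which they are compact and metrizable.

The shared feasible set and the objectives are

$$\mathcal X=\{u\in U:\ \Pi_tu\in C_t(\xi_{\le t})\ \text{a.s. for all }t\},$$

$$\theta_i(u)=\sum_t\mathbb E\,c_{i,t}(\xi_{\le t},u_{\le t})+\frac\gamma2\|u^i\|_{U_i}^2,\qquad c_{i,t}(h,y)=\tilde\theta_{i,t}(h,\iota_ty),$$

where $\gamma\ge0$.

**Assumption 2.1.**

(A1) The sets $C_t(h)\subset D_t$ are nonempty, closed and convex. For each $t$, there are countably many Borel maps on $\Omega_t$ whose values at every $h$ form a norm dense subset of $C_t(h)$.

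(A2) The set $\mathcal X$ is nonempty.

(A3) The operator $\iota_t:Y_{\le t}\to\widetilde Y_t=\prod_i\widetilde Y_{i,t}$ is linear and compact, and it acts on each player's component separately. The $\widetilde Y_{i,t}$ are normed spaces.

Thus $\mathcal X$ is closed, bounded and convex. Given $\alpha\ge0$ and compact linear operators $H_t$ from $Z_t$ into Hilbert spaces with $\sum_t\|H_t\|^2<\infty$, we define the regularized Nikaido–Isoda function and its merit function by

$$\Psi_\alpha(u,v)=\sum_i\big[\theta_i(u)-\theta_i(v^i,u^{-i})\big]-\frac\alpha2\sum_t\mathbb E\|H_t\Pi_t(v-u)\|^2,\qquad V_\alpha(u)=\sup_{v\in\mathcal X}\Psi_\alpha(u,v).$$

The first of the following conditions is always imposed. The other two are alternatives.

**Assumption 2.2.** There are Borel functions $M_t\ge 0$ with $\sum_t\mathbb EM_t<\infty$, and:

(B1) $\tilde\theta_{i,t}$ is Borel in the first argument and continuous in the second. The value $c_{i,t}(h,y)$ does not change if $y^i$ is replaced by $(\Pi_ty)^i$. Moreover, $|c_{i,t}(h,\cdot)|\le M_t(h)$ on $B_{\le t}$.

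(B2) The partial Fréchet derivative of $\tilde\theta_{i,t}(h,\cdot)$ with respect to the $i$-th component exists and is continuous on $\widetilde Y_t$. The map $K_t=(\nabla_{y^i}c_{i,t})_{i\in[N]}$ satisfies $\|K_t(h,\cdot)\|\le M_t(h)$ on $B_{\le t}$.

(B3) For all $h\in\Omega_t$ and $x\in B_{\le t}$, the function
$$z\mapsto\sum_ic_{i,t}(h,z^i,x^{-i})+\frac\gamma2\|[z]_t\|^2+\frac\alpha2\|H_t(z-\Pi_tx)\|^2$$
is convex on $C_t(h)$.

Condition (B1) allows a player's cost to depend on the entire past decisions of the opponents.

A point $u\in\mathcal X$ is a *Nash equilibrium* (NE) if $\theta_i(u)\le\theta_i(v^i,u^{-i})$ whenever $(v^i,u^{-i})\in\mathcal X$. It is a *normalized equilibrium* (NoE) if $V_0(u)=0$. Every NoE is a NE. Under (B2), $u\in\mathcal X$ is a *variational equilibrium* (VE) if

$$\sum_t\mathbb E\big(K_t(\xi_{\le t},u_{\le t}),v_{\le t}-u_{\le t}\big)+\gamma(u,v-u)_U\ge0\qquad\forall\,v\in\mathcal X. \tag{1}$$

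By dominated convergence, the left-hand side is the sum of the directional derivatives of $\theta_i(\cdot,u^{-i})$ at $u^i$ in the directions $v^i-u^i$. Hence this is the notion of VE used in [25].

Finally, we need one of two conditions on the information.

**Assumption 2.3.**

(I1) For every $t\ge0$, either $\dim S_{\le t}<\infty$, or $q_t(h,\cdot)$ is purely atomic for almost every $h$.

(I2) We have $\xi_t=(\xi_t',\zeta_t)$, where the $\zeta_t$ are uniform on $[0,1]$, mutually independent and independent of the process $\xi'$. The constraints and costs do not depend on $\zeta$.

If all carry-over spaces are finite-dimensional, then (I1) holds for every process. This includes all games with finite-dimensional stage decisions. Condition (I2) describes public randomization.

## 3. Existence of equilibria

Our main result is the following.

**Theorem 3.1.** *Let Assumption 2.1, (B1), and one of (I1), (I2) hold.*

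1. *If (B2) holds, then the game has a VE.*
2. *If (B3) holds, then there is $u\in\mathcal X$ with $V_\alpha(u)=0$. For $\alpha=0$, this point is a NoE and a NE.*

**Remark 1.** Take $Y_{i,t}=\{0\}$ and zero costs for $t\ge1$, and take all $S_{i,t}=\{0\}$. Then (I1) holds, and parts 1 and 2 become Theorems 3.6 and 3.2 of [25], respectively. The strategy spaces there are separable, since they admit compact injective operators into Hilbert spaces.

We derive both parts from an inequality of Ky Fan type for adapted strategies.

**Standing Assumption.** Let (A1), (A2), and one of (I1), (I2) hold. Let $\phi_t:\Omega_t\times B_{\le t}\times D_t\to\mathbb R$ be Borel in the first argument and jointly weakly continuous in the other two. Assume that

- $\phi_t(h,x,\Pi_tx)=0$,
- $z\mapsto\phi_t(h,x,z)-\frac\gamma2\|[z]_t\|^2$ is concave on $C_t(h)$,
- $L_t(h):=\max|\phi_t(h,\cdot,\cdot)|$ satisfies $\sum_t\mathbb EL_t<\infty$.

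In case (I2), let $\phi_t$ be independent of $\zeta$.

**Theorem 3.2.** *Under the Standing Assumption, there is $u\in\mathcal X$ such that*

$$\sum_t\mathbb E\,\phi_t(\xi_{\le t},u_{\le t},\Pi_tv)+\frac\gamma2\|u\|_U^2-\frac\gamma2\|v\|_U^2\le0\qquad\forall\,v\in\mathcal X. \tag{2}$$

We first replace costs and constraints by continuous operators and solve the resulting problems approximately on finite trees. We then attach supermartingales to these solutions and pass to the limit.

### 3.1. Proximal best responses

Choose compact injective linear operators $J_t:Z_t\to Z_t$. For $n\in\mathbb N$, $h\in\Omega_t$ and $x\in B_{\le t}$, consider

$$\max_{z\in C_t(h)}\ \phi_t(h,x,z)-\frac\gamma2\|[z]_t\|^2-\frac n2\|J_t(z-\Pi_tx)\|^2. \tag{3}$$

**Proposition 3.3.** *Problem (3) has a unique solution $p=p_t^n(h,x)$, which is Borel in $h$ and weakly continuous in $x$. The map*

$$G_t^n(h,x)=nJ_t^*J_t(\Pi_tx-p)\in Z_t$$

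*is bounded for fixed $n$ and $t$, Borel in $h$, and weak-to-norm continuous in $x$. There are Borel functions $0\le\delta_t^n\le L_t$, tending to zero pointwise as $n\to\infty$, such that for all $z\in C_t(h)$,*

$$\phi_t(h,x,z)+\frac\gamma2\|[p]_t\|^2-\frac\gamma2\|[z]_t\|^2+\frac n2\|J_t(\Pi_tx-p)\|^2\le(G_t^n(h,x),x-z)+\delta_t^n(h). \tag{4}$$

**Proof.** Denote the objective in (3) by $f(x,z)$. It is strictly concave in $z$ on $C_t(h)$, jointly weakly upper semicontinuous, and weakly continuous in $x$. Hence the maximizer exists and is unique. Suppose that $x_j\rightharpoonup x$ and that the associated maximizers $p_j$ converge weakly to $p'$. Then

$$f(x,p')\ge\limsup_jf(x_j,p_j)\ge\lim_jf(x_j,z)=f(x,z)\qquad\forall\,z\in C_t(h).$$

So $p'=p$, and compactness gives weak continuity.

For fixed $x$, choose the first of the selections in (A1) whose objective value is within $1/j$ of the maximum. This defines Borel maps of $h$ that converge weakly to $p$. Thus $p$ is Borel in $h$. The properties of $G_t^n$ follow because $J_t$ is compact.

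The optimality condition for (3) reads

$$\phi_t(h,x,z)-\frac\gamma2\|[z]_t\|^2-\phi_t(h,x,p)+\frac\gamma2\|[p]_t\|^2\le(G_t^n,p-z).$$

Since $G_t^n\in Z_t$, the right-hand side equals $(G_t^n,x-z)-n\|J_t(\Pi_tx-p)\|^2$. This proves (4) with

$$\delta_t^n(h)=\max_{x\in B_{\le t},\,z\in D_t}\Big[\phi_t(h,x,z)-\frac n2\|J_t(\Pi_tx-z)\|^2\Big]\in[0,L_t(h)].$$

The maximum can be written as a supremum over a countable dense set, so it is Borel. Maximizers $(x_n,z_n)$ satisfy $\frac n2\|J_t(\Pi_tx_n-z_n)\|^2\le L_t(h)$. Every weak cluster point therefore has the form $(x,\Pi_tx)$, and $\delta_t^n(h)\le\phi_t(h,x_n,z_n)\to0$. □

### 3.2. Approximation on finite trees

The next result produces strategies that are almost optimal against all adapted deviations, including those that are not constant on the nodes of the tree.

**Proposition 3.4.** *Let $F:\Omega_n\times B_{\le n}\to Y_{\le n}$ be bounded, Borel in the first argument and weak-to-norm continuous in the second. For every $\varepsilon>0$, there are Borel maps $u_t:\Omega_t\to B_t$, $0\le t\le n$, such that the nonnegative residuals*

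$$\varepsilon_t=\max_{y\in B_t}\big(\mathbb E_t[F(\xi_{\le n},u_{\le n})]_t,\ u_t-y\big)$$

*satisfy $\sum_{t\le n}\mathbb E\varepsilon_t\le\varepsilon$.*

**Proof.** Let $\eta>0$. We regard $F(\xi_{\le n},\cdot)$ as a bounded random element of the separable Banach space $C(B_{\le n};Y_{\le n})$. Choose a random element $\ell_{n+1}$ of this space with finite range $A_{n+1}$ such that

$$\mathbb E\|F(\xi_{\le n},\cdot)-\ell_{n+1}\|_\infty\le\eta.$$

Let $L>0$ bound the norms of the elements of $A_{n+1}$.

For $t=n,\dots,0$ we define $\ell_t$ recursively. The conditional law $\mu_t$ of $(\ell_{t+1},\dots,\ell_{n+1})$ given $\xi_{\le t}$ is a random probability vector on the finite set $A_{>t}=A_{t+1}\times\dots\times A_{n+1}$. Let $A_t$ be a finite $\eta/L$-net of these probability vectors in the $1$-norm. Let $\ell_t$ be the first point of $A_t$ within distance $\eta/L$ of $\mu_t$. Then $\ell_t$ is a function of $\xi_{\le t}$.

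Let $\mathcal Y$ be the set of families $y=(y_t(a_{\le t}))$ with $y_t(a_{\le t})\in B_t$, indexed by $t\le n$ and $a_{\le t}\in A_{\le t}$. Write $y(a)=(y_t(a_{\le t}))_{t\le n}\in B_{\le n}$, and define

$$\widehat F_t(y)(a_{\le t})=\sum_{a_{>t}\in A_{>t}}a_t(a_{>t})\,\big[a_{n+1}(y(a))\big]_t .$$

The set $\mathcal Y$ is convex and weakly compact in a finite product of Hilbert spaces, and $\widehat F$ is weak-to-norm continuous. The function $(\widehat F(y),y-y')$ is therefore weakly continuous in $y$, affine in $y'$, and zero on the diagonal. Ky Fan's inequality [7] gives $y\in\mathcal Y$ for which it is nonpositive for all $y'\in\mathcal Y$. Varying one component of $y'$ yields

$$\big(\widehat F_t(y)(a_{\le t}),\,y_t(a_{\le t})-b\big)\le0\qquad\forall\,b\in B_t .$$

Set $u_t=y_t(\ell_{\le t})$. Since $\ell_{\le t}$ is a function of $\xi_{\le t}$, the vector $\mathbb E_t[\ell_{n+1}(u_{\le n})]_t$ is given by the sum defining $\widehat F_t(y)(\ell_{\le t})$, with the weights $\mu_t$ in place of $\ell_t$. The two vectors thus differ by at most $\eta$. It follows that $\mathbb E\varepsilon_t\le2\eta\operatorname{diam}B_t$, and it remains to choose $\eta$ small. □

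### 3.3. Supermartingales and passage to the limit

For each $n$, apply Proposition 3.4 with $\varepsilon=1/n$ to

$$F^n(h,x)=\sum_{s=0}^nG_s^n(h_{\le s},x_{\le s}),$$

where $Y_{\le s}$ is embedded in $Y_{\le n}$. In case (I2), apply it to the process $\xi'$. By independence, conditioning a function of $\xi'$ on $\xi_{\le t}$ is the same as conditioning it on $\xi'_{\le t}$.

Denote the resulting strategies and residuals by $u_t^n$ and $\varepsilon_t^n$. From now on, $p_t^n$ and $g_t^n$ denote the values of $p_t^n(\cdot,\cdot)$ and $G_t^n$ at $(\xi_{\le t},u^n_{\le t})$. Put $\widehat L_t=L_t+\frac\gamma2NR_t^2$. For $t\le n$ and $v\in\mathcal X$, define

$$\begin{aligned}
a_t^n(v)&=\widehat L_t+\phi_t(\xi_{\le t},u^n_{\le t},\Pi_tv)+\frac\gamma2\|[p_t^n]_t\|^2-\frac\gamma2\|v_t\|^2\ \ge0,\\
d_t^n&=\frac n2\|J_t(\Pi_tu^n-p_t^n)\|^2,\\
\lambda_t^n&=\mathbb E_t\sum_{s=t}^n[g_s^n]_{<t}\ \in S_{<t},\\
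w_t^n(v)&=(\lambda_t^n,u^n_{<t}-v_{<t})+\mathbb E_t\sum_{s=t}^n\big(\widehat L_s+\delta_s^n+\varepsilon_s^n\big).
\end{aligned}$$

The inclusion $\lambda_t^n\in S_{<t}$ holds because $g_s^n\in Z_s$. For $t>n$, we set $u_t^n$, $p_t^n$, $\lambda_t^n$ and $w_t^n(v)$ equal to zero.

**Proposition 3.5.** *For $v\in\mathcal X$ and $t\le n$, almost surely*

$$a_t^n(v)+d_t^n+\mathbb E_tw_{t+1}^n(v)\le w_t^n(v). \tag{5}$$

*In particular, $(w_t^n(v))_t$ is a nonnegative supermartingale. Its initial value does not depend on $v$ and tends to $W:=\sum_t\mathbb E\widehat L_t<\infty$.*

**Proof.** By the tower property,

$$g_t^n+\mathbb E_t\lambda_{t+1}^n=\mathbb E_t\sum_{s=t}^n[g_s^n]_{\le t}.$$

The components of this vector in $Y_{<t}$ and $Y_t$ are $\lambda_t^n$ and $\mathbb E_t[F^n(\xi_{\le n},u^n_{\le n})]_t$. We pair it with $u^n_{\le t}-v_{\le t}$, which is a function of $\xi_{\le t}$. Since $v_t\in B_t$, this gives

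$$(g_t^n,u^n_{\le t}-v_{\le t})+\mathbb E_t(\lambda_{t+1}^n,u^n_{\le t}-v_{\le t})\le(\lambda_t^n,u^n_{<t}-v_{<t})+\varepsilon_t^n .$$

Inequality (4) with $z=\Pi_tv$, together with $g_t^n\in Z_t$, gives

$$a_t^n(v)+d_t^n\le(g_t^n,u^n_{\le t}-v_{\le t})+\widehat L_t+\delta_t^n .$$

Combining the two estimates yields (5). Nonnegativity follows by backward induction from $w_{n+1}^n(v)=0$. Finally,

$$w_0^n(v)=\sum_{s\le n}\mathbb E(\widehat L_s+\delta_s^n+\varepsilon_s^n).$$

This tends to $W$ by dominated convergence and the choice $\varepsilon=1/n$. □

**Proof of Theorem 3.2.** Let $\{v^k\}_{k\in\mathbb N}$ be norm dense in $\mathcal X$, with fixed Borel representatives, and put $w_t^n=(w_t^n(v^k))_k$. We replace this vector by zero on the null set where one of its entries is negative. We want to apply Proposition A.3 to $w_t^n$ and $z_t^n=(u_t^n,p_t^n)\in B_t\times D_t$.

For fixed $h\in\Omega_t$, all vectors $w_{t+1}^n(h,s)$ belong to the linear space

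$$\big\{\big(\beta-(\lambda,v^k_{\le t}(h))\big)_{k\in\mathbb N}:\ \beta\in\mathbb R,\ \lambda\in S_{\le t}\big\},$$

whose dimension is at most $1+\dim S_{\le t}$. Hence (I1) implies (F1) or (F2) of Appendix A at every stage. Under (I2), $w_{t+1}^n$ does not depend on $\zeta_{t+1}$, because it involves the test strategies only up to stage $t$. So (F3) holds in that case.

Proposition A.3 now provides nested random subsequences. Along the subsequence for stage $t$, almost surely,

$$u^n_{\le t}\rightharpoonup u_{\le t},\qquad p_t^n\rightharpoonup p_t,\qquad w_t^n\to w_t,\qquad\mathbb E_tw_{t+1}^n\to m_t .$$

The limits are Borel functions of $\xi_{\le t}$, the entries of $w_t$ are finite, and $\mathbb E_tw_{t+1}\le m_t$.

By (5), $d_t^n$ is bounded along this subsequence, so $J_t(\Pi_tu^n-p_t^n)\to0$. Since $J_t$ is injective and $C_t(h)$ is weakly closed, we obtain $\Pi_tu=p_t\in C_t(\xi_{\le t})$. Thus $u\in\mathcal X$.

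Weak continuity of $\phi_t$ and weak lower semicontinuity of the norm allow us to pass to the limit in (5). For every $k$,

$$\widehat L_t+\phi_t(\xi_{\le t},u_{\le t},\Pi_tv^k)+\frac\gamma2\|u_t\|^2-\frac\gamma2\|v_t^k\|^2+\mathbb E_tw_{t+1,k}\le w_{t,k}.$$

Take expectations and sum over $t\le T$. Since $w_{0,k}=W$ and $w_{T+1,k}\ge0$, we get

$$\sum_{t\le T}\mathbb E\Big[\widehat L_t+\phi_t(\xi_{\le t},u_{\le t},\Pi_tv^k)+\frac\gamma2\|u_t\|^2-\frac\gamma2\|v_t^k\|^2\Big]\le W.$$

Letting $T\to\infty$ proves (2) for $v=v^k$. By dominated convergence, the left-hand side of (2) is norm continuous in $v\in\mathcal X$. Hence (2) holds on all of $\mathcal X$. □

**Proof of Theorem 3.1.** 1. By (A3), (B1) and (B2), $K_t$ takes values in $Z_t$, is Borel in $h$, and is weak-to-norm continuous in its second argument. The diameters of the sets $B_{\le t}$ are uniformly bounded. Therefore

$$\phi_t(h,x,z)=(K_t(h,x),x-z)$$

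satisfies the Standing Assumption. Let $u$ be given by Theorem 3.2. Insert $u+\tau(v-u)$ into (2), divide by $\tau$, and let $\tau\downarrow0$, as in [25, Proposition 3.7]. This gives (1).

2. By (A3), (B1) and (B3), the functions

$$\phi_t(h,x,z)=\sum_i\big[c_{i,t}(h,x)-c_{i,t}(h,z^i,x^{-i})\big]-\frac\alpha2\|H_t(z-\Pi_tx)\|^2$$

satisfy the Standing Assumption. The left-hand side of (2) is then $\Psi_\alpha(u,v)$. Since $\Psi_\alpha(u,u)=0$, we obtain $V_\alpha(u)=0$. □

## 4. Necessity of the condition on the information

We now fix the spaces and the process, and we let the costs and constraints vary.

**Theorem 4.1.** *Let the process $\xi$, the spaces $S_{i,t}\subset Y_{i,t}$ and the radii $R_t$ be given. Suppose that $N\ge2$ and that $Y_{i,t}\ne\{0\}$ for all $i$ and $t$. Then the following are equivalent.*

1. *Condition (I1) holds.*
2. *Every game satisfying Assumption 2.1, (B1) and (B2) has a VE.*
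3. *Every game satisfying Assumption 2.1 and (B1)–(B3) with $\alpha=\gamma=0$ has a NE.*

The counterexample below exploits the failure of Lyapunov's convexity theorem in infinite dimensions. A related obstruction is known for games with private information [16].

**Proof.** Theorem 3.1 gives 1 ⇒ 2. Under (B3) with $\alpha=0$, the function $v\mapsto\sum_i\theta_i(v^i,u^{-i})$ is convex on $\mathcal X$. Hence every VE is a NoE, and 2 ⇒ 3.

Suppose now that (I1) fails at stage $t$, and put $\tau=t+1$. After renumbering the players, $\dim S_{1,r}=\infty$ for some $r\le t$.

Let $\nu_h$ be the conditional law of $\omega=(\xi_{r+1},\dots,\xi_\tau)$ given $\xi_{\le r}=h$. Let $\nu_h^c$ be its atomless part and $m(h)$ the mass of $\nu_h^c$. If $\nu_h$ were almost surely purely atomic, the same would be true of $q_t$. Hence $m>0$ with positive probability.

Identify the range of $\omega$ with a Borel subset of $[0,1]$. For $m(h)>0$, let $\chi(h,\cdot)$ be the indicator function of the points that are not atoms of $\nu_h$, and set

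$$\sigma(h,\omega)=\nu_h^c([0,\omega])/m(h).$$

For $m(h)=0$, set $\chi=\sigma=0$. Both functions are Borel. For $m(h)>0$, the map $\sigma(h,\cdot)$ is a continuous distribution function. It is therefore an isomorphism, up to null sets, between $\nu_h^c/m(h)$ and Lebesgue measure on $[0,1]$.

After rescaling, we may let player 1 choose $x\in S_{1,r}\cong\ell^2$ with $\|x\|\le2$ at stage $r$. Player 2 chooses a scalar $s\in[-1,1]$ at stage $\tau$. All other decisions are constrained to be zero.

Let $0<\kappa_k\le2^{-k}$ for $k\ge1$. Let $\varphi_1=1$ and $\varphi_k(\sigma)=\sqrt2\cos((k-1)\pi\sigma)$ for $k\ge2$, which form an orthonormal basis of $L^2(0,1)$. The only nonzero stage costs are

$$c_{1,\tau}=\chi\sum_k\Big[\frac12\kappa_k^2x_k^2-\kappa_k^3x_k\big(\varphi_k(\sigma)s+1-s^2\big)\Big],\qquad c_{2,\tau}=\chi\,s\,P_x(\sigma),$$

where $P_x=\sum_k\kappa_k^2x_k\varphi_k$. They are continuous polynomials in $\iota_\tau(x,s)=((\kappa_kx_k)_k,s)$, and $\iota_\tau$ is compact. Each cost is convex in the player's own variable. Thus Assumption 2.1 and (B1)–(B3) hold with $\alpha=\gamma=0$.

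Assume that $(x,s)$ is a NE. For $m(h)>0$, regard $s(h,\cdot)$ as a function of $\sigma\in[0,1]$, and put

$$\hat s_k=\int_0^1s\varphi_k\,d\sigma,\qquad e=\int_0^1(1-s^2)\,d\sigma.$$

The conditional cost of player 1 given $h$ has the unique minimizer $(\kappa_k(\hat s_k+e))_k$. It is Borel in $h$ and has norm at most $2/\sqrt3$, so it is a feasible deviation. Player 2 can minimize pointwise. Hence, for almost every $h$ with $m(h)>0$,

$$x_k=\kappa_k(\hat s_k+e)\quad\forall\,k,\qquad s=-\operatorname{sign}P_x\quad\text{a.e. on }\{P_x\ne0\}.$$

Fix such an $h$. If $x=0$, then $\hat s_k=-e$ for all $k$. Since $\hat s_k\to0$, this gives $e=0$ and $s=0$, which contradicts the definition of $e$.

If $x\ne0$, then $P_x$ is a nonzero real analytic function, because its coefficients decay exponentially. Thus $|s|=1$ almost everywhere and $e=0$. We arrive at the contradiction

$$0>-\int_0^1|P_x|\,d\sigma=\int_0^1sP_x\,d\sigma=\sum_k\kappa_k^3\hat s_k^2\ge0 .$$

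Hence there is no NE, and 3 ⇒ 1. □

**Remark 2.** The numbers $\kappa_k$ may decay arbitrarily fast. Thus no decay rate for the singular values of $\iota_t$ can replace finite dimension in (I1). Common information cannot simply be dropped either, since there are Bayesian games with finitely many actions and no measurable equilibrium [24].

## 5. Examples

### 5.1. Failure of weak closedness

Let $\xi_1$ be uniform on $[0,1]$. Two players choose $u_1^i\in[-1,1]$ at stage 1, with costs $\theta_1=\theta_2=-\mathbb E[u_1^1u_1^2]$. Both parts of Theorem 3.1 apply.

Every pair $(r,r)$ with $r:[0,1]\to\{-1,1\}$ measurable is a VE and a NoE. A suitable sequence of such pairs converges weakly to $(\frac12,\frac12)$, which is neither. Pseudomonotonicity would make the set of VE weakly sequentially closed. Weak lower semicontinuity of $\Psi_0(\cdot,v)$ would do the same for the set of NoE. Hence the class of games in Theorem 3.1 is not covered by the existence theorems in [4, 7, 14, 25], even for convex costs.

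### 5.2. A semilinear game with a shared stock

Let $\mathcal O\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, and let $\beta\in(0,1)$. Take $Y_{i,t}=L^2(\mathcal O)$ with the inner product $\beta^t(\cdot,\cdot)_{L^2}$. At stage $t$, the state $y_t\in H_0^1(\mathcal O)$ solves

$$-\Delta y_t+y_t^3=f_t(\xi_{\le t})+\sum_iu_t^i .$$

Player $i$ pays $\frac{\beta^t}2\|y_t-y_{i,t}^d(\xi_{\le t})\|^2_{L^2(\mathcal O_i)}$, where $\mathcal O_i\subset\mathcal O$ is measurable. The data $f_t$ and $y_{i,t}^d$ are Borel and uniformly bounded in $L^2$. For Borel functions $\rho_t>0$, the constraints are

$$0\le u_t^i\le1,\qquad\sum_{s\le t}\sum_i\int_{\mathcal O}u_s^i\,dx\le\rho_t(\xi_{\le t}).$$

Let $S_{i,t}$ consist of the constant functions, and let $\iota_t$ embed the current controls into $H^{-1}(\mathcal O)$. The solution map of the state equation is continuously differentiable from $H^{-1}$ to $H_0^1$, with a uniformly bounded derivative. Hence $R_t$ and $M_t$ can be chosen of order $\beta^{t/2}$. Theorem 3.1 yields a VE for every $\gamma\ge0$ and every process $\xi$, without any smallness condition.

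## Appendix A. Fatou's lemma for adapted processes

Let $E=[0,\infty]^{\mathbb N}$. This space is homeomorphic to the Hilbert cube, and we denote a compatible metric by $d_E$. Integrals and inequalities are understood coordinatewise. For a probability measure $q$ on a compact metric space $\Xi$ and Borel maps $f_j:\Xi\to[0,\infty)^{\mathbb N}$, we consider three conditions.

(F1) All $f_j$ take values in one finite-dimensional subspace $V\subset\mathbb R^{\mathbb N}$.

(F2) The measure $q$ is purely atomic.

(F3) We have $\Xi=\Xi'\times[0,1]$, $q$ is the product of a measure on $\Xi'$ with Lebesgue measure, and the $f_j$ do not depend on the second variable.

The first proposition is a variant of Schmeidler's lemma [23]. Its proof follows the Young measure approach of Balder [2].

**Proposition A.1.** *Let one of (F1)–(F3) hold, and let $\int f_j\,dq\to m\in[0,\infty)^{\mathbb N}$. Then there is a Borel map $f:\Xi\to E$ with $\int f\,dq\le m$ such that $f(s)$ is a cluster point of $(f_j(s))_j$ for almost every $s$.*

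**Proof.** By the compactness theorem for Young measures, there are a subsequence and a probability kernel $(\pi_s)$ from $\Xi$ to $E$ such that

$$\int_A\varphi(f_j)\,dq\to\int_A\int_E\varphi\,d\pi_s\,q(ds) \tag{6}$$

for all Borel sets $A$ and all $\varphi\in C(E)$. Let $\Lambda(s)$ be the set of cluster points of $(f_j(s))_j$. Its graph is Borel, since it is described by $\liminf_jd_E(f_j(s),w)=0$.

Let $O\ne E$ belong to a countable base of $E$, and let $j_0\in\mathbb N$. Apply (6) to $\varphi=\operatorname{dist}(\cdot,E\setminus O)$ and $A=\{s:f_j(s)\notin O\ \forall\,j\ge j_0\}$. This gives $\pi_s(O)=0$ almost everywhere on $A$. Hence $\pi_s(\Lambda(s))=1$ almost everywhere.

Applying (6) to truncated coordinate functions shows that $\bar f(s)=\int w\,\pi_s(dw)$ satisfies $\int\bar f\,dq\le m$. If $s$ is an atom, then (6) with $A=\{s\}$ shows that $\pi_s$ is a limit of Dirac measures. It is therefore a Dirac measure, and $\bar f(s)\in\Lambda(s)$. This settles case (F2).

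In case (F3), carry out the construction on $\Xi'$. Every probability kernel into $E$ can be represented as the law of $f(s',\zeta)$, with $f$ Borel and $\zeta$ uniform on $[0,1]$ [13, Lemma 3.22]. This $f$ has the required properties.

In case (F1), $\bar f$ is almost everywhere finite. Thus $\pi_s$ is carried by $\Gamma(s)=\Lambda(s)\cap\mathbb R^{\mathbb N}$, which lies in the closed subspace $V$. Finitely many coordinates separate the points of $V$. They identify $\Gamma(s)$ with a subset of some $[0,\infty)^d$, and they determine all other coordinates linearly. In finite dimensions, the barycenter satisfies $\bar f(s)\in\operatorname{conv}\Gamma(s)$.

We use Aumann's theorem [1, Theorem 3]. It states that, for a finite atomless measure on a standard Borel space and a correspondence $\Gamma$ into $[0,\infty)^d$ with Borel graph, every integrable selection of $\operatorname{conv}\Gamma$ has the same integral as some selection of $\Gamma$. Replace $\bar f$ by such a selection on the atomless part of $q$, and keep it on the atoms. □

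Next we make the choice measurable in a parameter. For related results, see [18].

**Proposition A.2.** *Let $H$ be a standard Borel probability space, $q$ a Borel probability kernel from $H$ to $\Xi$, and $f_j:H\times\Xi\to[0,\infty)^{\mathbb N}$ Borel. Suppose that, for almost every $h$, the hypotheses of Proposition A.1 hold for $q(h,\cdot)$ and $f_j(h,\cdot)$, with a limit $m(h)$. Then there is a Borel map $f:H\times\Xi\to E$ such that $f(h,\cdot)$ satisfies its conclusion for almost every $h$.*

**Proof.** We may take $m$ to be Borel. Let $\{e_l\}$ be dense in $C(\Xi;E)$. Since $E$ is a Hilbert cube, this family is dense in measure among the Borel maps, for every probability measure on $\Xi$. Consider the pairs $(h,\pi)$, where $\pi$ is a probability measure on $\Xi\times E$ with first marginal $q(h,\cdot)$ and

$$\int\liminf_jd_E(f_j(h,s),w)\,d\pi=0,\qquad\int w\,d\pi\le m(h),\qquad\inf_l\int d_E(e_l(s),w)\,d\pi=0 .$$

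These pairs form a Borel set, because the integral of a nonnegative Borel function of $(h,s,w)$ is Borel in $(h,\pi)$. By Proposition A.1, almost every section is nonempty: it contains the law of $(s,f(s))$. The Jankov–von Neumann theorem [15, Theorem 18.1] gives a universally measurable selection $h\mapsto\pi_h$ on the set of nonempty sections. After a change on a null set, it is Borel.

Let $l_j(h)$ be the first index with $\int d_E(e_l(s),w)\,d\pi_h\le2^{-j}$. Then $e_{l_j(h)}(s)\to w$ for $\pi_h$-almost every $(s,w)$. Define $f(h,s)=\lim_je_{l_j(h)}(s)$ where the limit exists, and $f=0$ elsewhere. This map is Borel, and $\pi_h$ is carried by the graph of $f(h,\cdot)$. The first two displayed conditions give the assertion. □

We use random subsequences as in [12]. Let $g_j$ be Borel maps into a compact metric space, and let $g$ be a Borel selection of their cluster points. Taking successively the first later index with $\operatorname{dist}(g_j,g)<1/l$ gives Borel indices along which $g_j\to g$. Such a selection $g$ always exists: embed the space into the Hilbert cube and take the lexicographically smallest cluster point.

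**Proposition A.3.** *Let $z_t^n$ be Borel maps from $\Omega_t$ into compact metric spaces $\mathcal Z_t$, and let $w_t^n:\Omega_t\to[0,\infty)^{\mathbb N}$ be Borel. Put*

$$m_t^n(h)=\int w_{t+1}^n(h,s)\,q_t(h,ds).$$

*Assume that $m_t^n\le w_t^n$ almost surely and that each coordinate of $w_0^n$ is bounded in $n$. Assume also that, for each $t$ and almost every $h$, one of (F1)–(F3) holds for $q_t(h,\cdot)$ and the maps $w_{t+1}^n(h,\cdot)$.*

*Then there are Borel maps $n_{t,j}:\Omega_t\to\mathbb N$, strictly increasing in $j$, with the following properties.*

1. *The sequence $(n_{t+1,j}(h,s))_j$ is a subsequence of $(n_{t,j}(h))_j$.*
2. *Along $n=n_{t,j}(h)$, the triples $(z_t^n,w_t^n,m_t^n)(h)$ converge in $\mathcal Z_t\times E\times E$ to a limit $(z_t,w_t,m_t)(h)$, which is Borel in $h$.*
3. *Almost surely, $w_t$ has finite entries and $\mathbb E_tw_{t+1}\le m_t$.*

**Proof.** For $t=0$, choose any convergent subsequence. Its limit $w_0$ is finite.

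Suppose that the indices for stage $t$ have been constructed and that $w_t$ is almost surely finite. Then so is $m_t\le w_t$. The Borel maps

$$f_j(h,s)=w_{t+1}^{\,n_{t,j}(h)}(h,s)$$

satisfy $\int f_j(h,s)\,q_t(h,ds)\to m_t(h)$, because the indices do not depend on $s$. For the same reason, they inherit one of (F1)–(F3).

Proposition A.2 gives a Borel map $w_{t+1}$ that is almost surely a cluster point of the $f_j$ and satisfies $\mathbb E_tw_{t+1}\le m_t$. In particular, it is almost surely finite. After a change on a null set, it is a cluster point everywhere. Choose a Borel subsequence of $(n_{t,j}(h))_j$ along which $w_{t+1}^n(h,s)\to w_{t+1}(h,s)$. Then choose a further one along which $z_{t+1}^n$ and $m_{t+1}^n$ converge as well. This defines $n_{t+1,j}$ and completes the induction. □

## References

[1] R.J. Aumann, *Integrals of set-valued functions*, J. Math. Anal. Appl. 12 (1965), pp. 1–12.

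[2] E.J. Balder, *A unifying note on Fatou's lemma in several dimensions*, Math. Oper. Res. 9 (1984), pp. 267–275.

[3] M. Bongarti and M. Hintermüller, *State constrained convex Nash equilibrium problems coupled with linear hyperbolic PDEs*, arXiv:2607.13299, 2026.

[4] H. Brezis, *Équations et inéquations non linéaires dans les espaces vectoriels en dualité*, Ann. Inst. Fourier 18 (1968), pp. 115–175.

[5] X. Chen, A. Shapiro, and H. Sun, *Convergence analysis of sample average approximation of two-stage stochastic generalized equations*, SIAM J. Optim. 29 (2019), pp. 135–161.

[6] E. Ernst and M. Théra, *A converse to the Lions–Stampacchia theorem*, ESAIM Control Optim. Calc. Var. 15 (2009), pp. 810–817.

[7] K. Fan, *A minimax inequality and applications*, in *Inequalities III*, O. Shisha, ed., Academic Press, New York, 1972, pp. 103–113.

[8] D.B. Gahururu, M. Hintermüller, and T.M. Surowiec, *Risk-neutral PDE-constrained generalized Nash equilibrium problems*, Math. Program. 198 (2023), pp. 1287–1337.

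[9] C. Harris, P. Reny, and A. Robson, *The existence of subgame-perfect equilibrium in continuous games with almost perfect information: A case for public randomization*, Econometrica 63 (1995), pp. 507–544.

[10] W. He and Y. Sun, *Dynamic games with (almost) perfect information*, Theor. Econ. 15 (2020), pp. 811–859.

[11] J. Jiang and H. Sun, *Monotonicity and complexity of multistage stochastic variational inequalities*, J. Optim. Theory Appl. 196 (2023), pp. 433–460.

[12] Yu. Kabanov and C. Stricker, *A teachers' note on no-arbitrage criteria*, in *Séminaire de Probabilités XXXV*, Lecture Notes in Math. 1755, Springer, Berlin, 2001, pp. 149–152.

[13] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, New York, 2002.

[14] C. Kanzow and D. Steck, *Quasi-variational inequalities in Banach spaces: Theory and augmented Lagrangian methods*, SIAM J. Optim. 29 (2019), pp. 3174–3200.

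[15] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[16] M.A. Khan, K.P. Rath, and Y. Sun, *On a private information game without pure strategy equilibria*, J. Math. Econom. 31 (1999), pp. 341–359.

[17] A. Mas-Colell and P.K. Monteiro, *Self-fulfilling equilibria: An existence theorem for a general state space*, J. Math. Econom. 26 (1996), pp. 51–62.

[18] J.-F. Mertens, *A measurable "measurable choice" theorem*, in *Stochastic Games and Applications*, A. Neyman and S. Sorin, eds., Kluwer, Dordrecht, 2003, pp. 107–130.

[19] G.Ch. Pflug and A. Pichler, *A distance for multistage stochastic optimization models*, SIAM J. Optim. 22 (2012), pp. 1–23.

[20] R.T. Rockafellar and R.J.-B. Wets, *Nonanticipativity and $L^1$-martingales in stochastic optimization problems*, Math. Programming Stud. 6 (1976), pp. 170–187.

[21] R.T. Rockafellar and R.J.-B. Wets, *Stochastic variational inequalities: Single-stage to multistage*, Math. Program. 165 (2017), pp. 331–360.

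[22] J.B. Rosen, *Existence and uniqueness of equilibrium points for concave n-person games*, Econometrica 33 (1965), pp. 520–534.

[23] D. Schmeidler, *Fatou's lemma in several dimensions*, Proc. Amer. Math. Soc. 24 (1970), pp. 300–306.

[24] R.S. Simon, *Games of incomplete information, ergodic theory, and the measurability of equilibria*, Israel J. Math. 138 (2003), pp. 73–92.

[25] M. Ulbrich and J. Wachter, *On generalized Nash equilibrium problems in infinite-dimensional spaces using Nikaido–Isoda type functionals*, Preprint SPP1962-197, 2022.

[26] D. Sun, H. Wang, and W. Zhao, *A symmetric Gauss–Seidel based alternating proximal ALM for generalized Nash equilibrium problems in Banach spaces*, arXiv:2606.13198, 2026.
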